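# Saturating the Pareto Front: Condensation of Scalarization Weights under Noisy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SURF algorithm spreads $N+1$ solutions over a bi-objective Pareto front (PF) by moving the scalarization weights until neighboring solutions are equally far apart. In reinforcement learning and language-model alignment, objective values are averages over a batch of $B$ rollouts. We ask where the weights go in that case. Noise lengthens the measured distances, noisy regions receive more points, and the extra points lengthen those regions further. We show that this feedback is governed by $\nu=N/\sqrt B$. When $B$ and $\nu$ are large, almost all points collapse onto the noisiest weights in most iterations, with either linear or monotone cubic interpolation. For fixed $\nu$, linear interpolation and small steps, we identify the limit exactly. It has a phase transition at an explicit $\nu_c\in(0,\infty]$. Below $\nu_c$, SURF converges linearly to a distorted distribution. Above $\nu_c$, the front holds only $\nu_c\sqrt B$ points, and all others condense at the noisiest weights. The threshold is finite already for a two-armed bandit. Finally, a signed arc-length estimator removes the effect: the weights then converge to the exact arc-length quantiles for every $N$ and $B$.

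## 1 Introduction

Multi-objective optimization is often used to offer a menu of trade-offs, such as language models that balance quality and faithfulness differently. With two objectives $\mathbf h=(h_1,h_2)$, linear scalarization (LS) produces one entry of the menu for each weight $w\in[0,1]$:

$$
\mathbf u_w^*\in\arg\min_{\mathbf u}\ \{wh_1(\mathbf u)+(1-w)h_2(\mathbf u)\},\qquad f(w):=\mathbf h(\mathbf u_w^*).
\tag{1}
$$

The path $f$ has speed $v(w)=\|f'(w)\|$, arc length $s(w)=\int_0^w v$, and arc-length cumulative distribution function (CDF) $\Phi=s/s(1)$. The weights $\Phi^{-1}(n/N)$ give an evenly spaced menu.

Jiang, Huang and Chen [1] introduced SURF to learn these weights. Starting from $\Phi_0(w)=w$, it obtains objective vectors $Y_0,\dots,Y_N$ at the current quantiles and updates

$$
w_n^{(t)}=\Phi_t^{-1}\Big(\frac nN\Big),\qquad
\tilde s_t(w_n^{(t)})=\sum_{j<n}\|Y_{j+1}-Y_j\|,\qquad
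\Phi_{t+1}=(1-\alpha)\Phi_t+\alpha\frac{\tilde s_t}{\tilde s_t(1)}.
\tag{2}
$$

Here $\tilde s_t$ is interpolated monotonically between the weights. They prove that $\Phi_t$ comes within $O(N^{-2})$ of $\Phi$, so more points give a better result.

That theorem assumes exact evaluation of $\mathbf h$. In applications, including the alignment experiment of [1], $Y_n$ is estimated from sampled rewards, and its error persists even when (1) is solved perfectly. This leads to the question:

> *Where does SURF put its points when each objective vector is **estimated from $B$ rollouts**?*

The answer comes from a feedback loop. Two evaluations of the same solution are about $B^{-1/2}$ apart, so every sampled point adds spurious length to the front. SURF sends points to where it sees length, and these points add more. The loop is strongest where the noise is largest. It competes with the true geometry once $N/\sqrt B$ is of order one. Our results give two rules.

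> **Rule 1.** To keep $N$ points uniform using chord lengths, the batch size must grow at least like $N^2$, unless the noise level is constant along the front.

> **Rule 2.** With smaller batches, estimate arc length by a linear function of the evaluations.

The paper makes three contributions.

**C1) Geometry of the measured front.** Section 2 extends the traversal speed to an *apparent speed*, which depends on the local density of points. It determines a limit CDF $\Psi_\nu$ and a capacity $\nu_c$. Section 2.1 specializes these to bandits.

**C2) Collapse and phase transition.** Section 3 analyzes the stochastic iteration (2). Theorem 1 proves collapse when $B$ and $N/\sqrt B$ are large, for every $\alpha\le1/2$. Theorem 2 gives the limit of the last iterate on both sides of $\nu_c$.

**C3) An unbiased algorithm.** Section 4 implements Rule 2. Its weights converge to $\Phi^{-1}(n/N)$ for any fixed $N$ and $B$, with no error floor (Theorem 3).

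**Related Work.** The closest results are the perturbation bounds for SURF and its many-objective successor SURFACE [2]. In [1, Appendix E.2], point errors of size $\epsilon=O(1/N)$ move the CDF by $O(N\epsilon)$. The convergence theorem of [2] likewise keeps point errors well below the mesh size. Neither describes errors that are comparable to the spacing or larger. Iteration (2) is a damped form of de Boor's equidistribution algorithm [3], whose noiseless convergence is studied in [4]. It is well known that noise inflates the measured length or variation of a finely sampled path [5, 6]. Our subject is what happens when that measurement chooses the next sample.

The resulting transition resembles condensation in Kingman's selection–mutation model [7, 8], with noise acting as fitness and true arc length as mutation. Kingman's recursion is deterministic, and its two effects add. Here the recursion runs on a random mesh that it generates itself, and the effects combine inside a norm. The norm changes the condensation criterion (Proposition 1). We borrow the relative-entropy Lyapunov function from replicator dynamics [9]. Section 4 combines Cauchy's length formula for convex curves [10] with Robbins–Monro iteration [11].

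**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $z_+=\max\{z,0\}$. Integrals without limits are over $w\in[0,1]$. A subscript $t$ on $\mathbb E$, $\Pr$ or $\operatorname{Var}$ means conditioning on everything before the evaluations of iteration $t$. Constants $c,C>0$ may change from line to line and never depend on $N,B,\alpha,t$, or on $\delta$ below. The symbol $\asymp$ denotes equality up to such constants.

## 2 Measured Pareto Front Geometry and Its Capacity

We take the inner solver to be exact, so evaluation is the only source of error. The first assumption is the regularity established for LS in [1, Lemmas 1 and 2].

**Assumption 1 (Regular front).** The derivative $f'$ is Lipschitz, takes values in $(-\infty,0]\times[0,\infty)$, and satisfies $0<v_{\min}\le v\le v_{\max}$.

Write $\mathbf e(w)=f'(w)/v(w)$ for the unit tangent.

**Assumption 2 (Batch noise).** An evaluation at $w$ returns $Y=f(w)+\xi/\sqrt B$. Given the past and the queried weights, the vectors $\xi$ are independent and centered, with $\mathbb E\|\xi\|^2\le b^2$. Each can be coupled with $g\sim\mathcal N(0,I_2)$ so that $\mathbb E\|\xi-A(w)g\|\le\delta$. The matrix $A(w)$ is Lipschitz in $w$ and never zero.

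Gaussian noise has $\delta=0$. Averages of $B$ bounded rollouts have $\delta=O((1+\log B)/\sqrt B)$. This follows from Zhai's theorem [12]: the normalized sum of $B$ centered i.i.d. vectors in $\mathbb R^d$ of norm at most $b$ is within $W_2$-distance $5\sqrt d\,b(1+\log B)/\sqrt B$ of the Gaussian with the same covariance.

**Definition 1 (Noise level and apparent speed).** Let $\zeta_w=\sqrt2A(w)g$. For $r\ge0$, define

$$
\sigma(w):=\mathbb E\|\zeta_w\|,\qquad \psi(w,r):=\mathbb E\|f'(w)+r\zeta_w\|.
$$

Let $\sigma_*=\max\sigma$, and let $\mathcal W_*$ be the set of weights attaining it.

To interpret $\psi$, suppose there are $r\sqrt B$ points per unit weight near $w$. A measured chord then has length about $\|f'(w)/r+\zeta_w\|/\sqrt B$, so the measured length per unit weight is about $\psi(w,r)$. In particular, $\psi(w,0)=v(w)$. All chords have the same mean $\mu/\sqrt B$ when

$$
\psi(w,r)=\mu r.
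\tag{3}
$$

**Lemma 1 (Equal-chord profiles).** *The function $\psi(w,\cdot)$ is nondecreasing and $\sigma(w)$-Lipschitz, and $\psi(w,r)>\sigma(w)r$. For $\mu>\sigma(w)$, equation (3) has a unique solution*

$$
r_\mu(w)\in\Big[\frac{v(w)}{\mu},\ \frac{v(w)}{\mu-\sigma(w)}\Big].
$$

*This solution is continuous and strictly decreasing in $\mu$, and tends to infinity as $\mu\downarrow\sigma(w)$. For each $\eta>0$, it is Lipschitz in $w$ on $\{\sigma\le\mu-\eta\}$.*

Set $r_{\sigma_*}=\infty$ on $\mathcal W_*$, and define the **capacity**

$$
\nu_c:=\int r_{\sigma_*}\in(0,\infty].
$$

To hold $N$ points, a profile must have mass $\nu=N/\sqrt B$. If $\nu<\nu_c$, Lemma 1 and monotone convergence give a unique $\mu_\nu>\sigma_*$ with $\int r_{\mu_\nu}=\nu$. We then put

$$
\Psi_\nu(w):=\frac1\nu\int_0^w r_{\mu_\nu}.
$$

If $\nu>\nu_c$, no profile has enough mass.

Let $\Sigma_\perp(w)$ be the variance of $A(w)g$ in the direction normal to the front. Call the noise *tangential* if $\Sigma_\perp\equiv0$.

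**Proposition 1 (Distortion and capacity).**

*(i) As $\nu\to0$, uniformly in $w$,*

$$
\frac{\Psi_\nu'(w)}{\Phi'(w)}=1+\frac{\nu^2}{s(1)^2}\Big(\Sigma_\perp(w)-\int\Sigma_\perp\,d\Phi\Big)+O(\nu^3).
$$

*(ii) Suppose that the noise is tangential or that every $A(w)$ is invertible. Then*

$$
\nu_c<\infty\quad\Longleftrightarrow\quad\int(\sigma_*-\sigma)^{-1/2}<\infty.
$$

*If moreover $\sigma_*-\sigma(w)\asymp(w-w_*)^2$, then $\nu_c=\infty$ and $\max\Psi_\nu'/\min\Psi_\nu'=e^{\Theta(\nu)}$ as $\nu\to\infty$.*

The corresponding exponent in Kingman's model is $-1$. With exponent $-1/2$, the capacity is finite whenever $\sigma$ is maximal only at endpoints and has nonzero slope there. A nondegenerate interior maximum gives an exponentially sharp peak instead. The proofs for this section are in Appendix A.

### 2.1 Instantiation: Bi-Objective Bandits

Both behaviors occur in the KL-regularized bandit of [1]. Fix a reference policy $p_{\rm ref}$ of full support on finitely many arms, and rewards with $D=R_1-R_2$ nonconstant. The objectives are

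$$
h_m(p)=\mathbb E_{a\sim p}\Big[\beta\log\frac{p(a)}{p_{\rm ref}(a)}-R_m(a)\Big].
$$

An evaluation averages the brackets over $B$ arms drawn from the LS solution $p_w$.

**Proposition 2 (Noise level in bandits).** *Assumptions 1 and 2 hold, the noise is tangential, and*

$$
\sigma(w)^2=\frac4\pi\big(w^2+(1-w)^2\big)\operatorname{Var}_{p_w}(D).
$$

*Take two arms with $R_1=(1,0)$, $R_2=(0,1)$ and uniform $p_{\rm ref}$. If $\beta\ge1/\sqrt2$, then $\mathcal W_*=\{0,1\}$ and $\nu_c<\infty$. If $\beta<1/2$, then $\sigma_*-\sigma(w)\asymp(w-\frac12)^2$.*

For $\beta=1$, a coarse numerical quadrature gives $\nu_c\approx1.7$. By Theorem 2 below, this front holds about $1.7\sqrt B$ points. The remaining points nearly duplicate the two single-objective solutions.

## 3 SURF under Noisy Evaluation: Collapse and Condensation

We now study (2) under Assumptions 1 and 2, with $0<\alpha\le1/2$. If all measured chords vanish, we treat them as equal. A *cell* is an interval between consecutive weights.

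**Convergence Analysis.** The first result covers every interpolant that is a nondecreasing polynomial of degree at most three on each cell. This includes linear interpolation and the PCHIP rule [13] used in [1].

**Theorem 1 (Collapse).** *For every $\eta>0$ there are $B_0,\delta_0,\tau_0>0$, depending only on $\eta,f,A,b$, with the following property. For all $N\ge1$, $\alpha\in(0,1/2]$, $B\ge B_0$, $\delta\le\delta_0$ and $T\ge\tau_0/\alpha$,*

$$
\frac1T\sum_{t<T}\mathbb E\Big[\frac1N\sum_{n<N}\big(\sigma_*-\sigma(w_n^{(t)})\big)\Big]\le s(1)\frac{\sqrt B}{N}+\eta.
\tag{4}
$$

Under uniform coverage, the left side would be close to $\int(\sigma_*-\sigma)\,d\Phi$. This is positive whenever $\sigma$ is nonconstant, which gives Rule 1. When the right side tends to zero, Markov's inequality places almost all weights near $\mathcal W_*$ in almost all iterations. If $\mathcal W_*$ is a single point, the average of $\mathbb E\|\Phi_t-\Phi\|_\infty$ is then at least $1/2-o(1)$.

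The second result describes the range in which noise and geometry balance. Define the histogram of the sampled weights by

$$
\bar\rho_t(w):=\frac1{\sqrt B\,\big(w_{n+1}^{(t)}-w_n^{(t)}\big)},\qquad w\in[w_n^{(t)},w_{n+1}^{(t)}).
$$

An interval $K$ contains $\sqrt B\int_K\bar\rho_t+O(1)$ weights.

**Theorem 2 (Limit of SURF and phase transition).** *Fix $\nu>0$, let $N=\nu\sqrt B$, and use linear interpolation. Put $\varepsilon=\alpha+\delta+1/N$.*

*(i) Let $\nu<\nu_c$. There are $c,C,\varepsilon_0>0$, depending only on $\nu,f,A,b$, such that for $\varepsilon\le\varepsilon_0$ and all $t\ge0$,*

$$
\mathbb E\|\Phi_t-\Psi_\nu\|_\infty^2\le C(1-c\alpha)^t+C\varepsilon.
$$

*(ii) Let $\nu\ge\nu_c$, and let $\varepsilon\to0$ and $\alpha t\to\infty$ at arbitrary relative rates. For every closed $K\subset[0,1]$ disjoint from $\mathcal W_*$,*

$$
\mathbb E\int_K|\bar\rho_t-r_{\sigma_*}|\longrightarrow0.
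$$

*Thus a fraction $1-\nu_c/\nu$ of the points condenses on $\mathcal W_*$. If $\mathcal W_*=\{w_*\}$, then for each $w\ne w_*$, in mean,*

$$
\Phi_t(w)\longrightarrow\frac1\nu\int_0^w r_{\sigma_*}+\Big(1-\frac{\nu_c}{\nu}\Big)\mathbf 1\{w>w_*\}.
$$

**Remark 1 (Saturation).** The profile in (ii) does not depend on $\nu$. Beyond $\nu_c\sqrt B$ points, further solves leave the density away from $\mathcal W_*$ unchanged to leading order. Small steps and long runs do not help, because they remove the fluctuations of the chords but not their bias.

Theorem 1 follows by tracking the logarithm of the mass near a noisiest weight. For Theorem 2, we first show that large cells are rare, uniformly in time. Part (i) then follows from a relative-entropy inequality. Part (ii) compares the iterates with the profiles $r_\mu$ from above and below, which forces the normalized mean chord length to approach $\sigma_*$. Appendix B gives the proofs.

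## 4 Signed SURF: An Algorithm without an Error Floor

Chord lengths are biased because the norm is convex. LS lets us avoid the norm, since it reveals the tangent. By optimality in (1), $f'(w)$ is orthogonal to $(w,1-w)$, so

$$
\mathbf e(w)=\frac{(w-1,\,w)}{\sqrt{w^2+(1-w)^2}}
$$

for every problem. Integrating $v=\langle f',\mathbf e\rangle$ by parts gives Cauchy's formula for an arc:

$$
s(w)=\langle f(w),\mathbf e(w)\rangle-\langle f(0),\mathbf e(0)\rangle-\int_0^w\langle f,\mathbf e'\rangle.
\tag{5}
$$

The right side is linear in $f$, so it has an unbiased estimator.

**Algorithm 1 (Signed SURF).** Choose an integer $J\ge1$ and set $w_n^{(0)}=n/N$. At iteration $t=0,1,\dots$:

1. Draw independent probes $z_j$, uniform on $[(j-1)/J,\,j/J]$, for $j=1,\dots,J$.
2. Solve (1) at each $w_n^{(t)}$ and each $z_j$. Obtain evaluations $Y_n$ and $Y_j'$.
3. For $0\le n\le N$, compute
$$
\hat s_n=\langle Y_n,\mathbf e(w_n^{(t)})\rangle-\langle Y_0,\mathbf e(0)\rangle-\frac1J\sum_{j:\,z_j\le w_n^{(t)}}\langle Y_j',\mathbf e'(z_j)\rangle.
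$$
4. Keep the endpoints fixed. For $0<n<N$, set
$$
w_n^{(t+1)}=\operatorname{Proj}_{[0,1]}\Big(w_n^{(t)}-\frac{\hat s_n-(n/N)\hat s_N}{v_{\max}+tv_{\min}}\Big).
$$

**Theorem 3 (Convergence of Signed SURF).** *Let $f$ be an LS path, and suppose Assumptions 1 and 2 hold with any $\delta$. For all $N,B,J,t\ge1$,*

$$
\max_n\ \mathbb E\Big(\Phi(w_n^{(t)})-\frac nN\Big)^2\le C\Big(\frac1{t^2}+\frac1{Bt}+\frac1{J^2t}\Big),
$$

*where $C$ depends only on $v_{\min}$, $v_{\max}$, $b$ and $\max\|f\|$.*

The proof is in Appendix C. One rollout per solution and one extra solve per iteration suffice for convergence to the exact quantiles. The random probes also remove the discretization bias, so no lower bound on $N$ is needed.

## 5 Conclusion

With sampled objective values, chord-length refinement responds to the noise as well as to the front, and $N/\sqrt B$ decides the balance. As this ratio grows, the distribution of points is first distorted and then concentrated at the noisiest weights. When the capacity is finite, condensation begins at an explicit threshold. The tangent information supplied by LS removes the effect. It remains open to find the exact limit at constant damping, and its analogue for fronts of higher dimension.

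## Appendix A: Geometry Analysis Details

### A.1 Proof of Lemma 1

Since $\zeta_w$ is symmetric, $\psi(w,\cdot)$ extends to an even convex function. It is therefore nondecreasing on $[0,\infty)$. The triangle inequality gives the Lipschitz bound in $r$, and also

$$
|\psi(w,r)-\psi(w',r)|\le C(1+r)|w-w'|.
\tag{6}
$$

For $y\in\mathbb R^2$, a standard normal scalar $G$, and $\varsigma\ge0$, we have

$$
\|y\|=\frac12\int_0^\pi|y_1\cos\theta+y_2\sin\theta|\,d\theta,\qquad
\mathbb E|a+\varsigma G|-\mathbb E|\varsigma G|=\int_0^{|a|}\Pr(\varsigma|G|<z)\,dz.
\tag{7}
$$

The second identity follows by differentiating in $a$. Its right side is positive for $a\ne0$. Together the identities give $\psi(w,r)>\sigma(w)r$.

For $\mu>\sigma(w)$, the function $r\mapsto\psi(w,r)-\mu r$ starts at $v(w)$ and has slopes in $[-\mu,\sigma(w)-\mu]$. This gives the unique zero, its bounds, and its continuity and strict monotonicity in $\mu$. With (6), it also gives the Lipschitz bound in $w$. A finite limit as $\mu\downarrow\sigma(w)$ would solve $\psi(w,r)=\sigma(w)r$, which is impossible. ∎

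### A.2 Proof of Proposition 1

(i) Write $\mu=\mu_\nu$. Integrating the bounds of Lemma 1 gives $s(1)/\nu\le\mu\le s(1)/\nu+\sigma_*$. Hence $r_\mu=(1+O(\nu))\,\nu v/s(1)$.

Let $y_\perp$ be the component of $y$ orthogonal to $\mathbf e$. For all $y$,

$$
\|\mathbf e+y\|=1+\langle\mathbf e,y\rangle+\tfrac12y_\perp^2+O(\|y\|^3).
$$

Taking expectations gives $\psi(w,r)=v+r^2\Sigma_\perp/v+O(r^3)$. By (3),

$$
\mu r_\mu=v\big(1+\nu^2\Sigma_\perp/s(1)^2+O(\nu^3)\big).
$$

Dividing by the integral proves (i).

(ii) For $\mu\in(\sigma_*,\sigma_*+1]$, the quantity $x=1/r_\mu(w)$ is bounded. Equation (3) reads

$$
\mu-\sigma(w)=\mathbb E\|xf'(w)+\zeta_w\|-\mathbb E\|\zeta_w\|.
$$

The second expression in (7) is of order $a^2$ when $a$ is bounded and $\varsigma\asymp1$. Apply this along $\mathbf e(w)$ if the noise is tangential, and in every direction $\theta$ if $A$ is invertible. In both cases $r_\mu\asymp(\mu-\sigma)^{-1/2}$. Letting $\mu\downarrow\sigma_*$ proves the criterion.

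In the quadratic case, put $\kappa=\mu_\nu-\sigma_*$, which tends to zero as $\nu\to\infty$. Then $r_{\mu_\nu}(w)\asymp(\kappa+(w-w_*)^2)^{-1/2}$. Thus $\nu\asymp\log(1/\kappa)$, and the ratio of maximum to minimum is of order $\kappa^{-1/2}$. ∎

### A.3 Proof of Proposition 2

The LS solution satisfies $\beta\log(p_w/p_{\rm ref})=R_2+wD-F(w)$, where the normalizer has $F'(w)=\mathbb E_{p_w}D$. A rollout with arm $a$ therefore returns

$$
D(a)\,(w-1,\,w)-F(w)\,(1,1).
$$

Its fluctuation is parallel to $(w-1,w)$. Differentiating its mean gives $f'(w)=\beta^{-1}\operatorname{Var}_{p_w}(D)\,(w-1,w)$. The variance is smooth and positive, and rollouts are bounded. This proves the assumptions and the formula for $\sigma$.

For the two-armed example, put $u=2w-1$. Then $\sigma^2=\frac2\pi(1+u^2)/\cosh^2(u/2\beta)$. If $\beta\ge1/\sqrt2$ and $0<u\le1$,

$$
\frac{d\log\sigma}{du}=\frac u{1+u^2}-\frac{\tanh(u/2\beta)}{2\beta}>\frac u2-\frac u{4\beta^2}\ge0.
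$$

So $\sigma$ is maximal only at the endpoints, with nonzero slope, and Proposition 1(ii) applies. If $\beta<1/2$, the bound $\cosh^2z\ge1+z^2$ gives a unique nondegenerate maximum at $u=0$. ∎

## Appendix B: Convergence Analysis of Noisy SURF

### B.1 Estimates for One Chord

Fix $t$ and omit it from the weights. Let $I_n=[w_n,w_{n+1})$ have length $\Delta_n$, and define

$$
x_n=\sqrt B\Delta_n,\qquad a_n=\sqrt B\big(f(w_{n+1})-f(w_n)\big),\qquad L_n=\|a_n+\xi_{n+1}-\xi_n\|,
$$

$$
\bar L=\frac1N\sum_{n<N}L_n,\qquad Z_t=\mathbb E_t\bar L.
$$

Thus $L_n/\sqrt B$ is the measured chord. For $w\in I_n$, Assumption 1 gives

$$
v_{\min}x_n/\sqrt2\le\|a_n\|\le v_{\max}x_n,\qquad \|a_n-x_nf'(w)\|\le Cx_n\Delta_n.
\tag{8}
$$

The lower bound follows by projecting onto $(-1,1)/\sqrt2$. Couple the two noises with independent Gaussians and use the Lipschitz bound on $A$. This gives

$$
\big|\mathbb E_tL_n-\mathbb E_t\|a_n+\zeta_w\|\big|\le2\delta+C\Delta_n,\qquad
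\sigma(w)\le\mathbb E_t\|a_n+\zeta_w\|\le\sigma(w)+\|a_n\|,
\tag{9}
$$

where the lower bound uses symmetry and convexity. Finally,

$$
\operatorname{Var}_tL_n\le2b^2,\qquad \mathbb E_tL_n^2\le\|a_n\|^2+2b^2.
\tag{10}
$$

The chords $L_n$ and $L_m$ are conditionally independent when $|n-m|\ge2$. Hence both $\operatorname{Var}_t\bar L$ and $|\operatorname{Cov}_t(L_n,\bar L)|$ are at most $6b^2/N$.

### B.2 Proof of Theorem 1

It suffices to prove (4) with $C\eta$ in place of $\eta$, for small $\eta$. We may assume $s(1)/\nu<\sigma_*$, since otherwise (4) is trivial. Then $N\ge c\sqrt B$. For large $B_0$ and small $\delta_0$, summing (9) gives

$$
Z_t\le\frac{s(1)}\nu+\frac1N\sum_{n<N}\sigma(w_n)+\eta.
\tag{11}
$$

We must bound $Z_t$ from below. By (9), we can fix an interval $W$ of positive length containing a point of $\mathcal W_*$ such that every cell inside $W$ has $\mathbb E_tL_n\ge\sigma_*-\eta$. Let $k_t=N\int_Wd\Phi_t$, and let $\Lambda_t$ be the increment of $\sqrt B\,\tilde s_t$ over $W$. With $\sigma'=\sigma_*-2\eta$, we claim that

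$$
\Pr\nolimits_t(\Lambda_t\ge\sigma'k_t)\ge1-\eta.
\tag{12}
$$

Set $k_*=\max\{4\sigma_*/\eta,\ 24b^2/\eta^3\}$.

*Case 1: $k_t>k_*$.* Between $k_t-2$ and $k_t$ cells lie inside $W$. The sum of their $L_n$ has mean at least $(\sigma'+\eta/2)k_t$ and variance at most $6b^2k_t$. Chebyshev's inequality proves (12).

*Case 2: $k_t\le k_*$.* At most $k_*+2$ cells meet the interior of $W$. One of them, $I_n$, overlaps $W$ in length at least $h=|W|/(k_*+2)$. By (8) and Markov's inequality, with probability at least $1-\eta$,

$$
L_n\ge v_{\min}h\sqrt{B/2}-2b/\eta.
$$

A nondecreasing polynomial of degree at most three gains at least a fraction $c_h>0$ of its total increase on any subinterval of relative length at least $h$. Indeed, the nonnegative polynomials of degree at most two with unit integral on $[0,1]$ form a compact set, and none vanishes on an interval. Hence $\Lambda_t\ge c_hL_n\ge\sigma_*k_*$ once $B_0$ is large. This proves (12).

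On the event in (12), the update gives $k_{t+1}/k_t\ge1-\alpha+\alpha\sigma'/\bar L$. By concavity of the logarithm,

$$
\log\frac{k_{t+1}}{k_t}\ge\alpha\log\frac{\sigma'}{\bar L}\ge\alpha\Big(1-\frac{\bar L}{\sigma'}\Big).
$$

Off this event, the left side is at least $\log(1-\alpha)\ge-2\alpha$. Therefore

$$
\mathbb E_t\log(k_{t+1}/k_t)\ge\alpha(1-Z_t/\sigma'-3\eta).
$$

Sum over $t<T$ and use $k_T/k_0\le1/|W|$:

$$
\frac1T\sum_{t<T}\mathbb EZ_t\ge\sigma'\Big(1-3\eta-\frac{\log(1/|W|)}{\alpha T}\Big).
$$

For large $\tau_0$, the right side is at least $\sigma_*-C\eta$. Combining this with (11) completes the proof. ∎

### B.3 Control of Large Cells

For the rest of Appendix B, interpolation is linear, $\nu$ is fixed, and constants may depend on $\nu$. Put $\rho_t=\nu\Phi_t'$, taken right-continuous. Its cell averages are $\bar\rho_t$, and both functions have mass $\nu$. The update becomes

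$$
\rho_{t+1}=(1-\alpha)\rho_t+\alpha\tilde\rho_t,\qquad \tilde\rho_t=X_n\bar\rho_t\ \text{ on }I_n,\qquad X_n=L_n/\bar L,
\tag{13}
$$

with $X_n=1$ if $\bar L=0$. Define step functions $x=x_n=1/\bar\rho_t$ and $\ell_t=\mathbb E_tL_n$ on $I_n$. Then

$$
\int\bar\rho_t\ell_t=\nu Z_t.
\tag{14}
$$

**Lemma 2.** *For small $\varepsilon$, the following hold at every $t$, with fixed constants $c_1,p>0$.*

*(a) $c\le Z_t\le C$.*

*(b) $\Pr_t\big(X_n\ge c_1(1+x_n)\big)\ge p$ for every $n$.*

*(c) $\mathbb E\int x^2\le C$.*

*(d) $\mathbb E\int(1+\bar\rho_t)\,\big|\ell_t-\psi(w,\bar\rho_t)/\bar\rho_t\big|\le C\varepsilon$.*

*Proof.* (a) We have $\|a_n\|\le\mathbb E_tL_n\le\|a_n\|+2b$ and $\frac1N\sum_nx_n=1/\nu$. Apply (8).

(b) We have $\mathbb E_tL_n\ge c(1+x_n)$. This follows from (8) when $x_n\ge1$. When $x_n<1$, it follows from (9), since $\min\sigma>0$ and $\Delta_n<\nu/N$. By (10) and the Paley–Zygmund inequality, $\Pr_t(L_n\ge\mathbb E_tL_n/2)\ge2p$ for a constant $p>0$. Markov's inequality gives $\Pr_t(\bar L>Z_t/p)\le p$. Now use (a).

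(c) Fix $w$, and put $y=\rho_t(w)$ and $Q=14/p$. By (b), $\tilde\rho_t(w)\ge c_1$ with probability at least $p$. If $y\le c_1/Q$ and $Q\alpha\le1$, then

$$
\mathbb E_t\rho_{t+1}(w)^{-2}\le\frac{1-p+p(1+Q\alpha)^{-2}}{(1-\alpha)^2y^2}\le\frac{(1-7\alpha)(1+6\alpha)}{y^2}\le\frac{1-\alpha}{y^2}.
$$

If $y>c_1/Q$, the same expectation is at most

$$
(1+6\alpha)y^{-2}\le(1-\alpha)y^{-2}+7\alpha Q^2/c_1^2.
$$

By induction, $\mathbb E\rho_t(w)^{-2}\le C$. Jensen's inequality on each cell gives $\int x^2\le\int\rho_t^{-2}$.

(d) By (8), (9) and $\Delta_n=\nu x_n/N$, the absolute value is at most $2\delta+Cx(1+x)/N$. Multiply by $1+1/x$, integrate, and use (c). ∎

### B.4 Proof of the First Part of Theorem 2

Let $\mu=\mu_\nu$ and $q=r_\mu$. By Lemma 1, $q$ is Lipschitz and bounded away from zero. Define

$$
V_t=\int q\log\frac q{\rho_t},\qquad u=\log\frac{\bar\rho_t}{\rho_t},\qquad U_n=\int_{I_n}u,\qquad q_n=\inf_{I_n}q.
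$$

Jensen's inequality gives $U_n\ge0$.

**One step.** By (13), on $I_n$ we have $\rho_{t+1}/\rho_t\ge(1-\alpha)(1+\alpha X_ne^u)$. The function $u\mapsto\log(1+\alpha X_ne^u)$ is nonnegative and convex. Replace $q$ by $q_n$, and then use the tangent line at $u=0$:

$$
V_t-V_{t+1}\ge\nu\log(1-\alpha)+\sum_nq_n\Big(\Delta_n\log(1+\alpha X_n)+\frac{\alpha X_n}{1+\alpha X_n}U_n\Big).
\tag{15}
$$

By Lemma 2(b), $\mathbb E_t[X_n/(1+\alpha X_n)]\ge c$.

To handle the denominator in $X_n$, put $X_n'=L_n/\max\{\bar L,Z_t/2\}\le X_n$. We have

$$
L_n\Big(\frac2{Z_t}-\frac{\bar L}{Z_t^2}\Big)\le X_n'\le\frac{2L_n}{Z_t}.
$$

The covariance bound gives $\mathbb E_tX_n'\ge\mathbb E_tL_n/Z_t-C/N$. Using $\log(1+z)\ge z-z^2/2$ and (10),

$$
\mathbb E_t\log(1+\alpha X_n)\ge\alpha\,\mathbb E_tL_n/Z_t-C\alpha\varepsilon(1+x_n^2).
$$

Also, $\sum_nq_n\Delta_n\mathbb E_tL_n\ge\int q\ell_t-\frac CN\int x(1+x)$, because $q$ is Lipschitz. Substitute these bounds into (15). With $\log(1-\alpha)\ge-\alpha-\alpha^2$, (14) and Lemma 2(c), we obtain

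$$
\mathbb E[V_t-V_{t+1}]\ge\alpha\,\mathbb E\Big[\frac1{Z_t}\int(q-\bar\rho_t)\ell_t+c\sum_nU_n\Big]-C\alpha\varepsilon.
\tag{16}
$$

**Contraction.** By Lemma 2(d), we may replace $\ell_t$ in (16) by $\psi(w,\bar\rho_t)/\bar\rho_t$. We may also subtract $\mu$ from it, because $q$ and $\bar\rho_t$ have equal mass. The function $\psi(w,r)-\mu r$ vanishes at $r=q(w)$ and has slopes at most $\sigma_*-\mu$. Hence

$$
\int(q-\bar\rho_t)\frac{\psi(w,\bar\rho_t)-\mu\bar\rho_t}{\bar\rho_t}
\ge(\mu-\sigma_*)\int\frac{(q-\bar\rho_t)^2}{\bar\rho_t}
\ge(\mu-\sigma_*)\int q\log\frac q{\bar\rho_t}.
$$

The last step uses $\log z\le z-1$.

The remaining part of $V_t$ is $\int qu$. Since $\int_{I_n}(-u)_+\le\int_{I_n}\rho_t/\bar\rho_t=\Delta_n$, we have

$$
\int_{I_n}qu\le(\max q)\,U_n+C\Delta_n^2.
$$

Moreover, $\mathbb E\sum_n\Delta_n^2=\frac\nu N\mathbb E\int x\le C/N$. Thus (16) yields

$$
\mathbb EV_{t+1}\le(1-c\alpha)\,\mathbb EV_t+C\alpha\varepsilon.
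$$

Iterate this bound and apply Pinsker's inequality, $\|\Phi_t-\Psi_\nu\|_\infty^2\le V_t/(2\nu)$. ∎

### B.5 Proof of the Second Part of Theorem 2

Fix any sequence of runs with $\varepsilon\to0$. For numbers $d_t$ depending on the run, define

$$
\overline{\lim}\,d:=\lim_{\tau\to\infty}\ \limsup_{\rm runs}\ \sup_{t\ge\tau/\alpha}d_t.
$$

We write $o(1)$ for random variables $R_t$ with $\overline{\lim}\,\mathbb E|R_t|=0$.

**Lemma 3 (Comparison).** *Let $\mu>0$ and $0<\theta<1$. Let $\chi:[0,1]\to[0,1]$ be Lipschitz, with $\sigma\le\theta\mu$ on its support.*

*(a) If $Z_t\ge\mu-o(1)$, then $\int\chi\,(\bar\rho_t-r_\mu)_+=o(1)$.*

*(b) If $Z_t\le\mu+o(1)$, then $\int\chi\,(r_\mu-\bar\rho_t)_+=o(1)$.*

*Proof.* Extend $r_\mu$ from the support of $\chi$ to a nonnegative Lipschitz function $q$. Define

$$
\mathcal D(y)=\int\chi\,\big(\pm(y-q)\big)_+,
$$

with sign $+$ for (a) and $-$ for (b). This functional is convex and 1-Lipschitz in $L^1$. Constants below may depend on $\mu$ and $\chi$.

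*Step 1: cell averaging.* Freeze $\chi$ and $q$ on each cell and apply Jensen's inequality. Freezing costs at most $C\sum_n\Delta_n(\Delta_n+\nu/N)$. By Lemma 2(c),

$$
\mathbb E\mathcal D(\bar\rho_t)\le\mathbb E\mathcal D(\rho_t)+C/N.
\tag{17}
$$

*Step 2: removing fluctuations.* Put $\omega_j=\alpha(1-\alpha)^{t-1-j}$. Then $\rho_t=(1-\alpha)^t\nu+\sum_{j<t}\omega_j\tilde\rho_j$ is a convex combination.

At iteration $j$, set $\hat\rho_j=\bar\rho_jL_n/Z_j$ on $I_n$. We have

$$
\mathbb E\|\tilde\rho_j-\hat\rho_j\|_1=\nu\,\mathbb E|1-\bar L/Z_j|\le CN^{-1/2}.
$$

Let $y_j=\mathbb E_j\hat\rho_j=\bar\rho_j\ell_j/Z_j$, and define

$$
M_j=(\hat\rho_j-y_j)\,\mathbf 1\{\bar\rho_j\le\alpha^{-1/4}\}.
$$

For fixed $w$, these are martingale differences with variance at most $C\alpha^{-1/2}$, by (10). Since $\sum_j\omega_j^2\le\alpha$, we get $\mathbb E\|\sum_j\omega_jM_j\|_1\le C\alpha^{1/4}$.

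The function $\hat\rho_j-M_j$ equals $y_j$ except on $\{\bar\rho_j>\alpha^{-1/4}\}$. This set is determined before the evaluations of iteration $j$ and has measure at most $\nu\alpha^{1/4}$. On it, the function equals $\hat\rho_j\ge0$, and for either sign

$$
\mathbb E_j\big(\pm(\hat\rho_j-q)\big)_+\le\big(\pm(y_j-q)\big)_++q.
$$

Convexity of $\mathcal D$ now gives

$$
\mathbb E\mathcal D(\rho_t)\le\sum_{j<t}\omega_j\,\mathbb E\mathcal D(y_j)+C\big((1-\alpha)^t+N^{-1/2}+\alpha^{1/4}\big).
\tag{18}
$$

*Step 3: contraction.* By (14),

$$
\mathcal D(y_j)\le\mathcal D(\bar\rho_j\ell_j/\mu)+\frac\nu\mu\big(\pm(\mu-Z_j)\big)_+.
$$

The last term is $o(1)$ by hypothesis. By Lemma 2(d), replacing $\bar\rho_j\ell_j$ with $\psi(w,\bar\rho_j)$ costs another $o(1)$. On the support of $\chi$, the map $\psi(w,\cdot)/\mu$ is nondecreasing and $\theta$-Lipschitz, and it fixes $q(w)$. Therefore

$$
\mathcal D(y_j)\le\theta\,\mathcal D(\bar\rho_j)+o(1).
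$$

Averaging a bounded nonnegative sequence with the weights $\omega_j$ does not increase its $\overline{\lim}$. By (17) and (18), the bounded numbers $d_t=\mathbb E\mathcal D(\bar\rho_t)$ satisfy $\overline{\lim}\,d\le\theta\,\overline{\lim}\,d$. Hence $\overline{\lim}\,d=0$. ∎

We now prove Theorem 2(ii). By (14) and Lemma 2(d),

$$
\nu Z_t=\int\psi(w,\bar\rho_t)+o(1).
\tag{19}
$$

Let $\mu_+$ be the least $\mu$ with $Z_t\le\mu+o(1)$, and let $\mu_-$ be the greatest $\mu$ with $Z_t\ge\mu-o(1)$. Both exist and are positive, because $c\le Z_t\le C$ and $\overline{\lim}\,\mathbb E(\pm(Z_t-\mu))_+$ is continuous in $\mu$.

**The upper level satisfies $\mu_+\le\sigma_*$.** Suppose that $\mu=\mu_+>\sigma_*$, and put $m=\int r_\mu<\nu_c\le\nu$. Lemma 3(b) with $\chi=1$ gives $\int(r_\mu-\bar\rho_t)_+=o(1)$. Hence $\int(\bar\rho_t-r_\mu)_+=\nu-m+o(1)$. By Lemma 1,

$$
\psi(w,\bar\rho_t)\le\mu r_\mu+\sigma_*(\bar\rho_t-r_\mu)_+.
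$$

So (19) gives $\nu Z_t\le\mu m+\sigma_*(\nu-m)+o(1)$. The constant on the right is strictly less than $\mu\nu$, contradicting the minimality of $\mu_+$.

Lemma 3(b) therefore applies to every $\mu>\sigma_*$. As $\mu\downarrow\sigma_*$, we have $r_\mu\to r_{\sigma_*}$ in $L^1$, because $\nu_c<\infty$. Thus

$$
\int(r_{\sigma_*}-\bar\rho_t)_+=o(1).
\tag{20}
$$

**The lower level satisfies $\mu_-\ge\sigma_*$.** Suppose that $\mu=\mu_-<\sigma_*$, and fix a small $\eta>0$. By Lemma 1,

$$
\psi(w,\bar\rho_t)-\mu\bar\rho_t\ge
\begin{cases}
-\mu(\bar\rho_t-r_\mu)_+,&\sigma(w)\le\mu-\eta,\\
(\sigma-\mu)_+\bar\rho_t-\eta\bar\rho_t,&\sigma(w)>\mu-\eta.
\end{cases}
$$

The first expression integrates to $o(1)$ over its region. This is Lemma 3(a) with a cutoff equal to one on $\{\sigma\le\mu-\eta\}$ and supported in $\{\sigma\le\mu-\eta/2\}$. Using (19) and (20),

$$
\nu(Z_t-\mu)\ge\int(\sigma-\mu)_+\,r_{\sigma_*}-\eta\nu-o(1).
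$$

The integral is positive and does not depend on $\eta$. A sufficiently small $\eta$ contradicts the maximality of $\mu_-$.

Finally, apply Lemma 3(a) with $\mu=\sigma_*$ and a cutoff equal to one on $K$. Together with (20), this gives $\int_K|\bar\rho_t-r_{\sigma_*}|=o(1)$.

Closed sets disjoint from $\mathcal W_*$ carry limiting mass arbitrarily close to $\nu_c$, while the total mass is $\nu$. This gives the condensed fraction. For the formula for $\Phi_t$, take $K=[0,w]$ or $K=[w,1]$, and use $|\Phi_t(w)-\nu^{-1}\int_0^w\bar\rho_t|\le1/N$. ∎

## Appendix C: Proof of Theorem 3

By (5), $\mathbb E_t\hat s_n=s(w_n^{(t)})$. Evaluation noise contributes $O(1/B)$ to the variance of $\hat s_n$.

For the probe locations, note that $\langle f,\mathbf e'\rangle$ is bounded and Lipschitz. Each probe interval entirely below $w_n^{(t)}$ contributes variance $O(J^{-4})$, and the interval containing $w_n^{(t)}$ contributes $O(J^{-2})$. Hence $\hat s_n-(n/N)\hat s_N$ has conditional variance at most $\mathcal V=C(B^{-1}+J^{-2})$.

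Let $w_n^\circ=\Phi^{-1}(n/N)$. The conditional mean of the same quantity is

$$
s(w_n^{(t)})-s(w_n^\circ)=\bar v\,(w_n^{(t)}-w_n^\circ)\quad\text{for some }\bar v\in[v_{\min},v_{\max}].
$$

Put $d_t=\mathbb E(w_n^{(t)}-w_n^\circ)^2$ and $\gamma_t=(v_{\max}+tv_{\min})^{-1}$. Projection is nonexpansive and $\gamma_t\bar v\le1$, so

$$
d_{t+1}\le(1-\gamma_tv_{\min})^2d_t+\gamma_t^2\mathcal V.
$$

Thus $(v_{\max}+(t-1)v_{\min})^2d_t$ increases by at most $\mathcal V$ per step, and it starts at most $v_{\max}^2$. It follows that

$$
d_t\le\frac{v_{\max}^2+t\mathcal V}{t^2v_{\min}^2}.
$$

Since $\Phi$ is $(v_{\max}/v_{\min})$-Lipschitz, the theorem follows. ∎

## Appendix D: Limitations

Theorem 1 covers constant damping and PCHIP, but it averages over iterations. Theorem 2 concerns the last iterate, but it requires linear interpolation and small $\alpha$. We do not claim that the same $\nu_c$ applies outside that setting. Both theorems concern large batches, and they make no claim about the $N=5$ alignment experiment in [1]. We report no experiments.

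All results assume exact scalarized solves and independent evaluations. Common random numbers across weights could cancel part of the noise and would need a separate analysis. Signed SURF also relies on the LS tangent and on known bounds for the speed.
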